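\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\sign{\mathrm{sign}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}

\begin{document}

\title{\bf Semi-Partial Correlation Screening on Any Known Sparse Covariance Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance-insured screening finds predictors that matter jointly but not marginally by computing semi-partial correlations within blocks. Its guarantee needs small, nearly uncorrelated blocks and bounded sparse eigenvalues. We remove both requirements for random designs whose covariance matrix has a known pattern of zeros. Under a fourth-moment condition, on every graph of maximum degree $d$, a polynomial-time procedure recovers $s$ active predictors among $p\ge n$ once $n$ is of order $\{\nu^{-2}+s(d+1)(\nu^{-1}+\log(nM))\}\log p$. Here $\nu$ is the smallest active semi-partial correlation and $M$ bounds the norm of the standardized coefficients, which may be exponentially large. No eigenvalue condition is imposed. The graph can be estimated if the nonzero covariances exceed a multiple of $\sqrt{\log(p)/n}$, and the result extends to known linear covariance models. For Gaussian models, order $\nu^{-2}\log p+s$ observations are necessary when $d\ge3$ and $M$ is a large enough polynomial in $s$. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent in $\nu^{-2}$ cannot be improved in polynomial time, even on bounded-degree problems that best subset selection solves with far fewer observations.
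\end{abstract}

\section{Introduction}

When predictors far outnumber observations, screening is used to discard most of them before a model is fitted. Sure independence screening (Fan and Lv, 2008) ranks predictors by marginal correlation, and so misses those whose effects are cancelled by correlated neighbors.

He et al.\ (2018) proposed covariance-insured screening (CIS) to find such predictors. They observed that the semi-partial correlation vanishes exactly when the regression coefficient does, and that it can be computed within a block when the blocks are independent. CIS thresholds the sample covariance matrix and takes the connected components as blocks. It is consistent if the components are small and the sparse eigenvalues of the design are bounded above and below.

Both conditions exclude cases that the method was designed for. A sparse graph need not have small components, and in an expander every partition into small blocks cuts a fixed fraction of the edges. Moreover, strong cancellation among the active predictors is itself a small sparse eigenvalue. This leaves a basic question. Is sparsity of the covariance matrix enough to screen by semi-partial correlation in polynomial time?

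We show that it is, if the zero pattern is known or can be recovered by thresholding, at a cost that is logarithmic in the size of the coefficients. Suppose that a fourth-moment condition holds, that the graph has maximum degree $d$, and that the standardized coefficient vector has $s$ nonzero entries and norm at most $M$. Let $p\ge n\gtrsim s(d+1)\log(p)\log(nM)$. Then our procedure estimates all coefficients, on the scale of their semi-partial correlations, with error of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{\log p}{n}}+\frac{s(d+1)\log p}{n}.
\end{equation}
Neither the geometry of the graph nor any eigenvalue appears. To our knowledge, no polynomial-time method was known to recover the active set in this class with a sample size polynomial in $s$, $d$, $\log p$, $\log M$ and the reciprocal of the weakest semi-partial correlation.

The method is a ridge regression with a learned ridge matrix. The ridge covers the error made in estimating the covariance matrix. A dimension count (Lemma 2) shows that it nevertheless has almost no effect on any sparse vector, however collinear the design is. No blocks are formed and no subsets are searched.

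Section 2 fixes the model and reviews earlier work. Section 3 describes the procedure, and Section 4 gives its guarantees. Section 5 contains statistical and computational lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

\section{Related Works}

\subsection{Notation and Model}

We observe $n$ independent copies of a centered pair $(X,Y)\in\mathbb{R}^p\times\mathbb{R}$ with
\[
Y=X^\top\beta+\epsilon,\qquad E(X\epsilon)=0.
\]
The matrix $\Sigma=\Cov(X)$ is positive definite and unknown. The variables are scaled so that $\Sigma_{jj}\le1$ and $\Var(Y)=1$. Put $\Omega=\Sigma^{-1}$ and $\gamma=E(XY)=\Sigma\beta$. The target is the active set $\cM_0=\{j:\beta_j\ne0\}$.

We write $\|v\|_A=(v^\top Av)^{1/2}$, use $\preceq$ for the positive semidefinite order, and let $e_j$ be the $j$-th coordinate vector. The letter $C$ denotes absolute constants. A \emph{covariance graph} for $\Sigma$ is a graph on $\{1,\dots,p\}$ such that $\Sigma_{jk}=0$ for all distinct non-adjacent $j,k$.

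\medskip\noindent\textbf{Definition 1}
{\it The semi-partial correlation $\rho_j$ is the correlation of $Y$ with the part of $X_j$ that is orthogonal to all other predictors.}

\medskip
That part equals $(\Omega X)_j/\Omega_{jj}$, so
\begin{equation}\label{eq:rho}
\rho_j=\beta_j/\sqrt{\Omega_{jj}}.
\end{equation}

\subsection{Conditioning on Small Sets}

The PC-simple algorithm (B\"uhlmann et al., 2010), tilting (Cho and Fryzlewicz, 2012), graphlet screening (Jin et al., 2014) and CIS adjust each predictor for a small set of others. B\"uhlmann et al.\ (2013) allow strong collinearity inside clusters and control the canonical correlations between them.

Small sets can be uninformative even on a path. Let $Y,Z_1,\dots,Z_{s-1}$ be independent standard normal variables, $Z_0=Z_s=0$, $a_k=2^{\min(k,s-k)}$ and $0<\tau\le1$. For $1\le k\le s$, let $X_k$ be the standardized version of
\[
a_kZ_k-a_{k-1}Z_{k-1}+\tau Y1\{k=1\}.
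\]
These expressions sum to $\tau Y$. Neighbors have absolute correlation at least $1/5$, and all other pairs are independent. The residual of $X_k$ is proportional to $Y-\tau\sum_{i<k}Z_i/a_i$, so $\rho_k^2\ge1/(1+\tau^2)$. Yet any $s-1$ of the predictors explain at most $\tau^2$ of the variance of $Y$, and the largest coefficient exceeds $2^{(s-1)/2}/\tau$. In a graph of degree three, the number of connected sets that could carry such a chain can be exponential in $s$.

\subsection{Regression with Ill-Conditioned Designs}

The debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) has an error of the same form as \eqref{eq:rate}; see Cai and Guo (2017) for its optimality. Those results assume that eigenvalues are bounded below. Bradic et al.\ (2022) exploit a sparse row of $\Omega$, but a sparse $\Sigma$ generally has a dense inverse.

Without eigenvalue conditions, exhaustive search succeeds in time $p^{O(s)}$ (Misra et al., 2020). Polynomial-time guarantees cover particular structures. These include attractive and walk-summable graphical models (Kelner et al., 2020), known precision matrices of low treewidth (Kelner et al., 2021), a few outlying eigenvalues or latent factors (Kelner et al., 2023, 2024), and randomly placed supports (Chandrasekaran et al., 2025). They do not cover an arbitrary support in an arbitrary sparse covariance graph.

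\subsection{Linear Covariance Models}

A known covariance graph is a linear covariance model in the sense of Anderson (1973), whose scoring algorithm iterates a generalized least squares projection. The Gaussian likelihood can have several local maxima (Chaudhuri et al., 2007). Zwiernik et al.\ (2017) show that it behaves like a concave function once $n$ exceeds a constant multiple of $p$.

We use Anderson's projection with $n\ll p$. Three other ingredients are borrowed. Refining a preconditioner while a ridge shrinks geometrically appears in Kapralov et al.\ (2014), and a related recursion in Kamath et al.\ (2019). The truncated matrix mean is due to Minsker (2018), after Catoni (2012). Our final median adapts the median-of-means device. What is new is the choice of ridge and the bound on its bias.

\section{Proposed Method}

\subsection{Preamble}

Let $\cL$ be a known linear space of symmetric matrices that contains $\Sigma$.

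\medskip\noindent\textbf{Definition 2}
{\it The local dimension of $v\in\mathbb{R}^p$ is the dimension of the space $\cL v=\{Lv:L\in\cL\}$.}

\medskip
For a covariance graph, $\cL$ consists of the symmetric matrices with the prescribed zeros. Then $Lv$ vanishes outside the support of $v$ and its neighbors. An $s$-sparse vector therefore has local dimension at most $s(d+1)$, where $d$ need only bound the degrees in its support. Dense matrices are allowed too. Adding $h$ known variance components, or $h$ factors with known loadings, raises the local dimension by at most $h$.

For $A\succ0$, give the symmetric matrices the inner product $\langle L,L'\rangle_A=\tr(A^{-1}LA^{-1}L')$. Let $L_1,L_2,\dots$ be an orthonormal basis of $\cL$, and define
\[
\Pi_A(S)=\sum_k\langle S,L_k\rangle_A\,L_k,\qquad Q(A)=\sum_kL_kA^{-1}L_k\succeq0.
\]
Neither depends on the basis. The map $\Pi_A$ is the generalized least squares projection onto $\cL$, and $Q(A)$ bounds its variance. The constant $K$ below is the moment constant of Condition (A2) in Section 4.1.

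\medskip\noindent\textbf{Lemma 1}
{\it Assume $\Sigma\in\cL$ and (A2). Fix $A$ with $\Sigma\preceq2A$, and put $\Delta=\Pi_A(XX^\top)-\Sigma$. Then $E\Delta=0$ and, for all $u,v$,
\[
E(\Delta A^{-1}\Delta)\preceq4KQ(A),\qquad E(u^\top\Delta v)^2\le4K\|u\|_A^2\|v\|_A^2.
\]}

In some directions $Q(A)$ can exceed $A$ by a factor of order $p$. The next lemma shows that this never happens on a sparse vector.

\medskip\noindent\textbf{Lemma 2}
{\it For every $A\succ0$ and every $v$,
\[
\|Q(A)v\|_{A^{-1}}\le\dim(\cL v)\,\|v\|_A.
\]}

Thus a ridge of about $Q(A)/n$ is large enough to dominate the estimation error, while its relative effect on $\beta$ is about $\dim(\cL\beta)/n$.

\subsection{Truncating the Projected Sample Covariance Matrix}

The matrices $\Pi_A(X_iX_i^\top)$ can be heavy-tailed, so we truncate them. Let $\psi(x)=\sign(x)\log(1+|x|+x^2/2)$, applied to a symmetric matrix through its eigenvalues. We need the bound of Minsker (2018) with the variance kept as a matrix.

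\medskip\noindent\textbf{Lemma 3}
{\it Let $Z_1,\dots,Z_m$ be independent copies of a symmetric $p\times p$ matrix $Z$ with square-integrable entries. For $\lambda,N>0$, with probability at least $1-2pe^{-N}$,
\[
\pm\Big\{\frac1{m\lambda}\sum_{i=1}^m\psi(\lambda Z_i)-EZ\Big\}\preceq\frac\lambda2EZ^2+\frac{N}{m\lambda}I.
\]}

\subsection{Screening with a Learned Ridge}

The inputs are $\cL$, $K$, a number $\Lambda\ge1$ with $\Sigma\preceq\Lambda I$, a number of rounds $T\ge1$, an error probability $\alpha$ and a signal level $\nu$. Put $N=\lceil6\log(4pn/\alpha)\rceil$ and $m=\lfloor n/(4N)\rfloor$. For $0\le t<T$, put
\[
w_t=\min\{T,(T-t)^2\},\qquad n_t=\lceil n/(8w_t)\rceil,\qquad\lambda_t=256Nw_t/n.
\]
All batches below are disjoint.

\begin{enumerate}
\item[Step 1:] Start from $A_0=U_0=\Lambda I$. For $t=0,\dots,T-1$, take a batch of $n_t$ observations, form $Z_i=A_t^{-1/2}\Pi_{A_t}(X_iX_i^\top)A_t^{-1/2}$, and set
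\begin{align*}
U_{t+1}&=\tfrac14U_t+4K\lambda_tQ(A_t),\\
A_{t+1}&=U_{t+1}+A_t^{1/2}\Big\{\frac1{n_t\lambda_t}\sum_i\psi(\lambda_tZ_i)\Big\}A_t^{1/2}.
\end{align*}
Stop with an empty selection if some $A_{t+1}$ is not positive definite.

\item[Step 2:] Write $A=A_{T-1}$, $B=A_T$ and $U=U_T$, and start from $b_0=0$. For $k=1,\dots,2N$, let $\widehat\Sigma_k$ and $\hat\gamma_k$ be the averages of $XX^\top$ and $XY$ over a batch of $m$ observations, and set
\[
b_k=b_{k-1}+\tfrac34B^{-1}\big[\hat\gamma_k-\{\Pi_A(\widehat\Sigma_k)+U\}b_{k-1}\big].
\]
Let $\hat\beta$ be the coordinatewise median of $b_{N+1},\dots,b_{2N}$.

\item[Step 3:] With $\omega_j=\{(B^{-1})_{jj}\}^{1/2}$, select
$\widehat\cM=\{j:|\hat\beta_j|/\omega_j>\nu/3\}$.
\end{enumerate}

The procedure uses polynomially many matrix products, inversions and symmetric eigendecompositions, on matrices of order at most $\max(p,\dim\cL)$. We count running time in exact arithmetic.

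\section{Theoretical Properties}

\subsection{Conditions and Assumptions}

Let $K,\Lambda,r,M\ge1$.
\begin{enumerate}
\item[(A1)] $\Sigma\in\cL$ and $\Sigma\preceq\Lambda I$.
\item[(A2)] For every symmetric matrix $W$ and every vector $u$,
\[
\Var(X^\top WX)\le K\,\tr\{(W\Sigma)^2\},\qquad E\{(u^\top X)^2Y^2\}\le K\|u\|_\Sigma^2.
\]
\item[(A3)] $\dim(\cL\beta)\le r$ and $\|\beta\|_2\le M$.
\item[(A4)] $T\ge3\log(M\sqrt{n\Lambda})$ and $n\ge2\cdot10^4\,KrNT$.
\end{enumerate}
The upper bound in (A1) is no restriction. One may always take $\Lambda=p$, and $\Lambda=d+1$ for a graph of maximum degree $d$. Condition (A2) holds with $K=3$ for jointly Gaussian data. It holds with bounded $K$ if $X$ is a linear image of independent variables of bounded kurtosis and $EY^4$ is bounded. The errors may be heteroscedastic, and the regression function need not be linear. Collinearity enters (A3) and (A4) only through $\log M$. Under (A4), Step 1 uses at most $T+n(1+\pi^2/6)/8\le n/2$ observations, and Step 2 uses at most $n/2$.

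\subsection{Main Theorem}

\noindent\textbf{Theorem 1 (uniform estimation)}
{\it Assume (A1)--(A4). With probability at least $1-\alpha$, for all $j=1,\dots,p$,
\begin{equation}\label{eq:main}
\omega_j^2\le2\Omega_{jj}\qquad\text{and}\qquad
\frac{|\hat\beta_j-\beta_j|}{\omega_j}\le\varepsilon_n:=C\Big(\sqrt{\frac{KN}{n}}+\frac{KrN}{n}\Big).
\end{equation}
If (A3) is dropped, the same holds simultaneously for all $j$ such that $v=\Omega e_j$ satisfies $\dim(\cL v)\le r$ and $\|v\|_2\le M\|v\|_\Sigma$.}

\medskip
The last statement contains the block-wise principle behind CIS. If $j$ lies in a component of the graph with at most $r$ vertices, then $\Omega e_j$ has local dimension at most $r$, and $\beta$ may be dense.

\medskip\noindent\textbf{Corollary 1 (screening consistency)}
{\it Let $\Sigma$ have a known covariance graph of maximum degree $d$, and assume (A2). Suppose that $|\cM_0|\le s$ for some $s\ge1$, that $\|\beta\|_2\le M$, and that $|\rho_j|\ge\nu$ for all $j\in\cM_0$. Take $\Lambda=d+1$ and $T=\lceil3\log(M\sqrt{n\Lambda})\rceil$. If
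\begin{equation}\label{eq:n}
n\ge CKN\big\{\nu^{-2}+s(d+1)(\nu^{-1}+T)\big\},
\end{equation}
then $P(\widehat\cM=\cM_0)\ge1-\alpha$.}

\subsection{Selection of the Graph and Tuning Parameters}

If the graph is unknown, it can be estimated by thresholding, as in Bickel and Levina (2008) and in CIS. Form $N$ groups of $\lfloor n/N\rfloor$ observations. Join $j$ and $k$ if the median of the group averages of the product of predictors $j$ and $k$ exceeds $\delta_n=4\sqrt{KN/n}$ in absolute value.

\medskip\noindent\textbf{Corollary 2}
{\it In Corollary 1, suppose that the graph is unknown and that every nonzero off-diagonal entry of $\Sigma$ exceeds $2\delta_n$ in absolute value. Then the procedure, run on the estimated graph, satisfies $P(\widehat\cM=\cM_0)\ge1-2\alpha$.}

\medskip
The procedure does not use $s$ or $r$, and it needs $M$ only to set $T$. The default $T=\lceil\sqrt n\,\rceil$ satisfies (A4) whenever $KrN\le\sqrt n/(4\cdot10^4)$ and $M\sqrt{n\Lambda}\le\exp(\sqrt n/3)$. In that range $\varepsilon_n$ is of order $\sqrt{KN/n}$, and $\nu$ can be set to a constant multiple of this quantity.

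\section{Lower Bounds}

In this section $(X,Y)$ is jointly Gaussian and scaled as in Section 2.1.

\medskip\noindent\textbf{Theorem 2 (statistical limits)}
{\it Consider any procedure that is given a covariance graph. Suppose that it recovers $\cM_0$ with probability at least $3/4$ whenever the graph has maximum degree at most $d$, $|\cM_0|\le s$, $\|\beta\|_2\le M$ and $|\rho_j|\ge\nu$ on $\cM_0$. Let $\nu\le1/2$, $p\ge4$ and $s,M\ge1$.
\begin{enumerate}
\item[(a)] Then $n\ge\log(p)/(4\nu^2)$.
\item[(b)] If also $s$ is even, $p\ge2s$, $d\ge3$ and $M\ge Cs^4$, then $n\ge s/2-1$.
\end{enumerate}}

Part (a) is standard. Part (b) shows that sparsity has a price even when every active semi-partial correlation is at least $1/2$. That price comes entirely from not knowing the entries of $\Sigma$: with $\Sigma$ known, averaging $(\Omega X)_jY$ would succeed with $O(\log p)$ observations.

For $p\ge n$ and fixed $K$ and $\alpha$, condition \eqref{eq:n} is therefore optimal up to a constant for weak signals, $\nu^{-1}\ge s(d+1)T$. In the setting of (b) it is also optimal up to logarithms when $\nu$ and $d$ are fixed and $M$ is polynomial in $s$.

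A particular problem may be much easier than its semi-partial correlations suggest, because best subset selection compares a predictor only with sparse competitors. Polynomial-time methods cannot in general use this advantage, even for coarse screening.

\medskip\noindent\textbf{Theorem 3 (computational limit)}
{\it Fix $\eta\in(0,1)$. Consider the models, each with a number $\nu\in(0,1)$, such that
\begin{enumerate}
\item[(i)] $\Sigma$ has a covariance graph of maximum degree at most $15$, and $\nu^{-2}\le p\le\nu^{-3}$;
\item[(ii)] $s=|\cM_0|\le\nu^{-\eta}$, $\|\beta\|_\infty\le2$, and $|\rho_j|\ge\nu$ on $\cM_0$;
\item[(iii)] best subset selection of size $s$ recovers $\cM_0$ from $\lceil\nu^{-\eta}\rceil$ observations with probability at least $0.99$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can do the following for all these models: given $\Sigma$, $s$, $\nu$ and $\lfloor\nu^{-2+\eta}\rfloor$ observations rounded to polynomially many bits, return at most $p/4$ predictors that include $\cM_0$, with probability at least $0.9$.}

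\medskip
On the same models, Corollary 1 gives exact recovery from $O(\nu^{-2}\log p)$ observations, using the graph but not the entries of $\Sigma$. Hardness of sparse regression has a long history (Natarajan, 1995; Zhang et al., 2014; Gao and Aragam, 2025; Lin et al., 2026). Theorem 3 locates it at the semi-partial threshold, for bounded degree and for lists of length proportional to $p$.

\section{Discussion}

For a known sparse covariance graph and under (A2), semi-partial correlation screening needs neither blocks nor eigenvalue bounds. Theorem 3 supports the choice of criterion made by He et al.\ (2018), since the sample size that it dictates cannot in general be improved polynomially by an efficient method.

The results have three limitations. First, the zeros must be exact, so our theorem does not contain the CIS theorem, which tolerates small entries between blocks. Some such restriction is natural without eigenvalue bounds. If $Z$ is standard normal and independent of an arbitrary design $W$, the predictors $Z_j$ and $Z_j+\tau W_j$ have a thresholded graph of degree one for small $\tau$, yet their differences reproduce $W$. We also do not resolve the case of an unknown, exactly sparse graph with arbitrarily weak edges. Second, we do not know whether the factor $\log M$ or the term $s/\nu$ in \eqref{eq:n} is needed. Third, the constants are large and the linear algebra is dense. We report no numerical experiments.

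\section*{Appendix}

\subsection*{Proofs of Lemmas 1--3}

The matrices $A^{-1/2}L_kA^{-1/2}$ are orthonormal in the Frobenius inner product. Bessel's inequality, applied to $A^{1/2}uv^\top A^{1/2}$, gives
\begin{equation}\label{eq:bessel}
\sum_k(u^\top L_kv)^2\le\|u\|_A^2\|v\|_A^2.
\end{equation}

\noindent\textbf{Proof of Lemma 1.}
Since $\Pi_A(\Sigma)=\Sigma$, we have $\Delta=\sum_k\zeta_kL_k$ with centered coefficients $\zeta_k=\langle XX^\top-\Sigma,L_k\rangle_A$. For a vector $c$, put $\tilde L=A^{-1/2}(\sum_kc_kL_k)A^{-1/2}$ and $\tilde\Sigma=A^{-1/2}\Sigma A^{-1/2}\preceq2I$. By (A2) with $W=A^{-1/2}\tilde LA^{-1/2}$,
\[
\Var(c^\top\zeta)\le K\|\tilde\Sigma^{1/2}\tilde L\tilde\Sigma^{1/2}\|_F^2\le4K\|c\|_2^2.
\]
Hence $\Cov(\zeta)\preceq4KI$. It follows that
\[
E\|A^{-1/2}\Delta u\|_2^2\le4K\sum_k\|A^{-1/2}L_ku\|_2^2=4K\,u^\top Q(A)u.
\]
Likewise $E(u^\top\Delta v)^2\le4K\sum_k(u^\top L_kv)^2$, and \eqref{eq:bessel} finishes the proof.

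\medskip\noindent\textbf{Proof of Lemma 2.}
Let $f_1,\dots,f_q$ be a basis of $A^{-1}\cL v$ with $f_i^\top Af_{i'}=1\{i=i'\}$, so that $q=\dim(\cL v)$. Then $A^{-1}L_kv=\sum_if_i(f_i^\top L_kv)$. For every $u$, the Cauchy--Schwarz inequality and \eqref{eq:bessel} give
\[
u^\top Q(A)v=\sum_{i=1}^q\sum_k(u^\top L_kf_i)(f_i^\top L_kv)\le q\,\|u\|_A\|v\|_A.
\]
Take the supremum over $\|u\|_A=1$.

\medskip\noindent\textbf{Proof of Lemma 3.}
We follow Minsker (2018, Lemma 3.1). The scalar inequalities $e^{\pm\psi(x)}\le1\pm x+x^2/2$ and $\log(1+x)\le x$, with operator monotonicity of the logarithm, give
\[
\log Ee^{\pm\psi(\lambda Z)}\preceq V_\pm:=\pm\lambda EZ+\tfrac12\lambda^2EZ^2.
\]
For symmetric $S$ fixed and $W$ random, $E\,\tr\exp(S+W)\le\tr\exp(S+\log Ee^W)$ (Tropp, 2012, Corollary 3.3). Applying this to each summand in turn gives
\[
E\,\tr\exp\Big\{\pm\sum_i\psi(\lambda Z_i)-mV_\pm\Big\}\le p.
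\]
By Markov's inequality, for each sign the largest eigenvalue of the exponent exceeds $N$ with probability at most $pe^{-N}$. Divide by $m\lambda$.

\subsection*{Proof of Theorem 1}

Put $H_t=\Sigma+U_t$. The definitions and (A4) give
\begin{equation}\label{eq:basic}
\lambda_t\le\frac1{72Kr},\qquad\frac{N}{n_t\lambda_t}\le\frac1{32},\qquad
H_{t+1}\succeq\tfrac14H_t+4K\lambda_tQ(A_t).
\end{equation}

\noindent\textbf{Step 1: $A_t$ tracks $H_t$.}
We claim that, with probability at least $1-2pTe^{-N}$,
\begin{equation}\label{eq:track}
\tfrac12H_t\preceq A_t\preceq\tfrac32H_t\qquad(0\le t\le T).
\end{equation}
This holds at $t=0$ by (A1). Suppose that it holds at $t$, and condition on the earlier batches. Then $\Sigma\preceq2A_t$. By Lemma 1, the matrices $Z_i$ of round $t$ have mean $A_t^{-1/2}\Sigma A_t^{-1/2}$, and
\[
EZ_i^2\preceq4I+4KA_t^{-1/2}Q(A_t)A_t^{-1/2}.
\]
By Lemma 3 and \eqref{eq:basic}, with conditional probability at least $1-2pe^{-N}$,
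\[
\pm(A_{t+1}-H_{t+1})\preceq\tfrac1{16}A_t+2K\lambda_tQ(A_t)
\preceq\tfrac18H_t+2K\lambda_tQ(A_t)\preceq\tfrac12H_{t+1}.
\]
This proves the claim. From now on, condition on the first $T$ batches and assume \eqref{eq:track}.

\medskip\noindent\textbf{Step 2: the ridge is small on vectors of low local dimension.}
Let $\dim(\cL v)\le r$ and put $g_t=\|U_tv\|_{H_t^{-1}}$. Then $g_0\le\sqrt\Lambda\|v\|_2$. Since $H_t\succeq\Sigma$,
\begin{equation}\label{eq:Hnorm}
\|v\|_{H_t}=\|(\Sigma+U_t)v\|_{H_t^{-1}}\le\|v\|_\Sigma+g_t.
\end{equation}
Lemma 2 and \eqref{eq:track} give $\|Q(A_t)v\|_{H_t^{-1}}\le\frac32r\|v\|_{H_t}$. Also $H_{t+1}^{-1}\preceq4H_t^{-1}$ by \eqref{eq:basic}. Therefore
\[
g_{t+1}\le\tfrac12g_t+12Kr\lambda_t(\|v\|_\Sigma+g_t)\le\tfrac23g_t+12Kr\lambda_t\|v\|_\Sigma.
\]
Now $\lambda_t\le256N(T-t)^2/n$ and $\sum_{k\ge1}k^2(2/3)^{k-1}=45$. Moreover $(2/3)^T\le1/(M\sqrt{n\Lambda})$ by (A4). Writing $H=H_T$, we obtain
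\begin{equation}\label{eq:ridge}
\|Uv\|_{H^{-1}}\le\frac{\|v\|_2}{M\sqrt n}+\frac{CKrN}{n}\|v\|_\Sigma.
\end{equation}

\noindent\textbf{Step 3: the bias.}
Let $b^*=H^{-1}\gamma$, and put $\varepsilon'=n^{-1/2}+CKrN/n$, which is bounded by an absolute constant. We have
\[
\|b^*\|_H^2=\gamma^\top H^{-1}\gamma\le\|\beta\|_\Sigma^2\le1.
\]
By \eqref{eq:track}, $\frac23(H^{-1})_{jj}\le\omega_j^2\le2(H^{-1})_{jj}\le2\Omega_{jj}$. This is the first claim of \eqref{eq:main}.

Under (A3), the identity $b^*-\beta=-H^{-1}U\beta$ and \eqref{eq:ridge} give
\begin{equation}\label{eq:bias}
|b_j^*-\beta_j|\le\|e_j\|_{H^{-1}}\|U\beta\|_{H^{-1}}\le C\omega_j\varepsilon'.
\end{equation}
Suppose instead that $v=\Omega e_j$ meets the conditions at the end of the theorem. Then $\|v\|_\Sigma^2=\Omega_{jj}$, and
\[
b_j^*-\beta_j=v^\top(\Sigma H^{-1}-I)\gamma=-v^\top UH^{-1}\gamma
\]
is at most $\varepsilon'\sqrt{\Omega_{jj}}$ in absolute value. By \eqref{eq:Hnorm} and \eqref{eq:ridge},
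\[
\Omega_{jj}=e_j^\top v\le\|e_j\|_{H^{-1}}(1+\varepsilon')\sqrt{\Omega_{jj}}.
\]
So $\sqrt{\Omega_{jj}}\le C\omega_j$, and again $|b_j^*-\beta_j|\le C\omega_j\varepsilon'$.

\medskip\noindent\textbf{Step 4: the iteration contracts in mean square.}
Put $z_k=B^{1/2}(b_k-b^*)$ and $D_k=B^{-1/2}\{\Pi_A(\widehat\Sigma_k)-\Sigma\}B^{-1/2}$. Then $z_k=G_kz_{k-1}+\xi_k$, where
\[
G_k=I-\tfrac34B^{-1/2}HB^{-1/2}-\tfrac34D_k,\qquad
\xi_k=\tfrac34\{B^{-1/2}(\hat\gamma_k-\gamma)-D_kB^{1/2}b^*\}.
\]
The pairs $(G_k,\xi_k)$ are independent, and $G_k$ is symmetric. With $\lambda=\lambda_{T-1}=256N/n$, relations \eqref{eq:basic} and \eqref{eq:track} give
\[
\Sigma\preceq2A,\qquad A\preceq6H\preceq12B,\qquad4K\lambda Q(A)\preceq H\preceq2B.
\]
Since $m\lambda\ge63$ and $B^{-1}\preceq12A^{-1}$, Lemma 1 yields
\[
ED_k^2\preceq\frac{48K}{m}B^{-1/2}Q(A)B^{-1/2}\preceq\frac{24}{63}I.
\]
The spectrum of $B^{-1/2}HB^{-1/2}$ lies in $[2/3,2]$, so $\|EG_k\|\le1/2$. Consequently
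\begin{equation}\label{eq:contract}
EG_k^2\preceq\Big(\frac14+\frac9{16}\cdot\frac{24}{63}\Big)I\preceq\tfrac12I.
\end{equation}
For a unit vector $u$, (A2) bounds the second moment of $u^\top B^{-1/2}(\hat\gamma_k-\gamma)$ by $2K/m$. Lemma 1 bounds that of $u^\top D_kB^{1/2}b^*$ by $4K\cdot12\cdot6/m$. Hence $E\xi_k\xi_k^\top\preceq\sigma^2I$, where $\sigma^2=200K/m$.

\medskip\noindent\textbf{Step 5: the median.}
Fix $j$ and take the unit vector $u=B^{-1/2}e_j/\omega_j$. Then
\[
\frac{b_{k,j}-b_j^*}{\omega_j}=u^\top G_k\cdots G_1z_0+\sum_{i=1}^kR_{i,k},\qquad
R_{i,k}=u^\top G_k\cdots G_{i+1}\xi_i.
\]
We have $\|z_0\|_2^2\le3/2$. By \eqref{eq:contract}, the first term has second moment at most $\frac32\,2^{-k}$. It is therefore at most $\sigma$ in absolute value for all $k>N$, except with probability $n2^{-N}$.

The variable $R_{i,k}$ depends only on batches $i,\dots,k$, and $ER_{i,k}^2\le2^{-(k-i)}\sigma^2$. Call the integer interval $[i,k]$ \emph{bad} if $|R_{i,k}|>45\sigma\,(0.9)^{k-i}$. By Chebyshev's inequality this has probability at most $45^{-2}(1.62)^{-(k-i)}$. So for each $k$,
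\[
\sum_{i\le k}1.5^{\,k-i+1}P([i,k]\text{ is bad})\le0.01.
\]
Let $\Xi$ be the sum of $1.5^{\text{total length}}$ over all families of pairwise disjoint bad intervals in $\{1,\dots,2N\}$. Disjoint intervals are bad independently and have distinct right endpoints, so $E\Xi\le1.01^{2N}$.

Suppose that at least $N/2$ indices are right endpoints of bad intervals. Repeatedly take the largest such index not yet covered, together with a bad interval that ends there. This gives a disjoint family of total length at least $N/2$. By Markov's inequality, the event has probability at most $1.01^{2N}1.5^{-N/2}\le e^{-N/6}$.

Outside these two events, more than half of the indices $k\in\{N+1,\dots,2N\}$ satisfy $|b_{k,j}-b_j^*|\le451\sigma\omega_j$. Hence so does the median $\hat\beta_j$. Since $\sigma\le C\sqrt{KN/n}$, combining this with Step 3 gives \eqref{eq:main}. The total failure probability is at most
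\[
2pTe^{-N}+p(n2^{-N}+e^{-N/6})\le4pne^{-N/6}\le\alpha.
\]

\subsection*{Proofs of Corollaries 1 and 2}

Take $r=s(d+1)$. For $C$ large, \eqref{eq:n} implies (A4) and $\varepsilon_n<\nu/3$. On the event \eqref{eq:main}, an inactive predictor has $|\hat\beta_j|/\omega_j<\nu/3$. By \eqref{eq:rho}, an active one has $|\hat\beta_j|/\omega_j>\nu/\sqrt2-\nu/3>\nu/3$. This proves Corollary 1.

By (A2), the product of two predictors has variance at most $K$. Each group average therefore errs by more than $\delta_n$ with probability at most $1/8$. The median does so with probability at most $2^N8^{-N/2}\le e^{-N/3}$. Since $p^2e^{-N/3}\le\alpha$, with probability at least $1-\alpha$ the estimated graph is the graph of the nonzero entries of $\Sigma$. On that event the output equals that of the procedure run on this fixed graph, to which Corollary 1 applies.

\subsection*{Proof of Theorem 2}

\noindent\textbf{Part (a).}
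Let $\Sigma=I$ and $\beta=\nu e_J$, with $J$ uniform on $\{1,\dots,p\}$. Each law has Kullback--Leibler divergence $-\frac12\log(1-\nu^2)\le\nu^2$ per observation from the law with $X$ and $Y$ independent. Fano's inequality gives $\frac34\log p\le n\nu^2+\log2$, and $\log2\le\frac12\log p$.

\medskip\noindent\textbf{Part (b), Step 1: construction.}
Put $q=s/2$ and $\tau=1/(100q^2)$, and suppose that $n\le q-2$. Let $V$, $W_1,\dots,W_q$ and $Z_1,\dots,Z_{q-1}$ be independent standard normal variables, with $Z_0=Z_q=0$. A \emph{chain} consists of the $s$ predictors
\[
W_k\quad\text{and}\quad F_k=Z_k-Z_{k-1}+\theta_kW_k+\tau V1\{k=1\},\qquad1\le k\le q.
\]
Its covariance matrix is nonsingular, its graph has maximum degree three, and
\[
V=\tau^{-1}\sum_k(F_k-\theta_kW_k).
\]
Take two independent chains, with parameters $\theta$ drawn independently from $N(0,I_q)$. Add $p-2s$ independent standard normal predictors, and divide all predictors by $11\sqrt q$. Let $Y=(V^{(J)}+\epsilon')/\sqrt2$, where $J$ is uniform on the two chains and $\epsilon'$ is independent standard normal noise.

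With prior probability at least $0.96$, all parameters satisfy $2\tau\le|\theta_k|\le10\sqrt q$. On this event the variances are at most one and $\|\beta\|_2\le Cs^4$. The residuals of $F_k$ and $W_k$ on the other predictors are proportional to
\[
V-\tau\sum_{i<k}Z_i\qquad\text{and}\qquad V-\tau\sum_{i<k}Z_i-\tau W_k/\theta_k,
\]
as one checks by computing covariances. So on chain $J$ we have $\rho_j^2\ge\frac12(1+q\tau^2+\frac14)^{-1}\ge\frac14$. The procedure must therefore identify $J$ with average probability at least $0.96\cdot\frac34=0.72$.

\medskip\noindent\textbf{Part (b), Step 2: indistinguishability.}
In one chain, let $\mathbf v\in\mathbb{R}^n$ and $\mathbf W=(\mathbf w_1,\dots,\mathbf w_q)\in\mathbb{R}^{n\times q}$ hold the values of $V$ and $W$, and condition on them. Put $h=\tau\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1}\mathbf v$, so that $\mathbf Wh=\tau\mathbf v$. In the chain without the term $\tau V$, shift $\theta$ by $h$ and shift the $n$ values of $Z_k$ by $\sum_{i>k}h_i\mathbf w_i$, for $1\le k<q$. This adds $\tau\mathbf v$ to $F_1$ and leaves every other predictor unchanged.

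The shift $\mu$ of these standard normal variables satisfies $\|\mu\|_2^2\le\|h\|_2^2(1+q\|\mathbf W\|_F^2)$. It changes their law by at most $\|\mu\|_2/2$ in total variation. The mean of the inverse Wishart distribution gives $E\|h\|_2^2=\tau^2n/(q-n-1)\le\tau^2q$. By the Cauchy--Schwarz inequality, $E\|\mu\|_2/2\le\tau q^2/2=0.005$.

Thus the joint law of a chain's data and its $\mathbf v$ is within $0.005$ of a product law. The laws of the full data under $J=1$ and $J=2$ are then within $0.02$ of each other. No rule identifies $J$ with probability above $0.51$, a contradiction.

\subsection*{Proof of Theorem 3}

If a randomized polynomial-time algorithm finds the satisfying input of every Boolean circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). Represent such a circuit as a connected network of $g$ nodes: inputs, NAND gates, gates that duplicate a wire, and one output. Each node has at most three wires. It has at most four \emph{states}, meaning allowed assignments to its wires. The output has the single state $1$.

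We may assume that $g$ is large. Put $\nu=g^{-\lceil5/\eta\rceil}$, $h=\lceil2\log_2(1/\nu)\rceil$ and $J=2^h$, which is polynomial in $g$. If there are at most $h$ inputs, use exhaustive search. Otherwise, suppose that we hold $J$ distinct input prefixes of equal length, one of which is correct. Initially these are all prefixes of length $h$. We show that a screening algorithm would let us halve the list.

\medskip\noindent\textbf{Step 1: a sparse linear system.}
Take a complete binary tree of depth $h$ with one leaf for each prefix. Continue each leaf by a path of $18g$ further vertices. Attach to the path a copy of the circuit in which the inputs fixed by the prefix have only the prescribed state. Introduce one variable for each tree or path vertex and one for each state in each copy. Impose these equations.
\begin{itemize}
\item The root variable equals $1$.
\item Each tree or path variable equals the sum of its children. The only child of the last vertex of a path is the output state of its copy.
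\item For each copy, wire and bit, the states at one end that give the wire this bit have the same sum as those at the other end.
\end{itemize}
Write the system as $\Gamma v=e_1$. The entries of $\Gamma$ lie in $\{0,\pm1\}$, with at most three nonzero entries per column and six per row. The number of variables satisfies $J\le p\le24gJ$.

The variables fall into $s=h+1+19g$ \emph{levels}: one for each depth in the tree and paths, and one for each circuit node, pooled over the copies. The correct path and the satisfying computation give a solution $v^*\in\{0,1\}^p$ with one nonzero entry in each level.

\medskip\noindent\textbf{Step 2: other supports fit poorly.}
Let $v$ have at most $s$ nonzero entries and satisfy $\|\Gamma v-e_1\|_1<1/2$. Sum the equations that link consecutive levels along a route from the root that repeats no level, taking both bits for a wire. No equation is used twice, so every level total exceeds $1/2$. Each level therefore has exactly one nonzero entry, and it exceeds $1/2$.

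The two sides of a linking equation lie in different levels. If one side contains a nonzero entry, so must the other. The support of $v$ thus follows one path and, by connectedness, describes a satisfying computation in its copy. By uniqueness it is the support of $v^*$. Since $\Gamma v-e_1$ has at most $3s+1$ nonzero entries, every $s$-sparse $v$ with a different support satisfies
\begin{equation}\label{eq:margin}
\|\Gamma v-e_1\|_2^2\ge1/(16s).
\end{equation}

\noindent\textbf{Step 3: the regression model.}
For independent standard normal vectors $Z,W$ and a standard normal $\epsilon'$, put
\[
\tilde X=\Gamma^\top Z+2\nu W,\qquad\tilde Y=\tilde X^\top v^*+\epsilon'=Z_1+2\nu W^\top v^*+\epsilon'.
\]
Set $X=\tilde X/2$ and $Y=\tilde Y/(2+4\nu^2s)^{1/2}$. Two predictors are correlated only if they share an equation, so the degree is at most $15$. Since $\Cov(\tilde X)\succeq4\nu^2I$ and $\Var(\tilde Y)\le4$, every active predictor has $\rho_j\ge\nu$. For large $g$ we have $s\le20g$ and $\nu^{-\eta}\ge g^5$, so (i) and (ii) hold.

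The risk $E(\tilde Y-\tilde X^\top v)^2$ equals $1$ at $v^*$. By \eqref{eq:margin}, it is at least $1+1/(16s)$ on every other subset of size $s$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound over subsets, with probability $0.99$ the empirical risks of all $s$-sparse vectors have relative error at most $C\sqrt{s\log(p)/n}$. This is $o(1/s)$ for $n\ge g^5$, which proves (iii).

\medskip\noindent\textbf{Step 4: simulation and pruning.}
Without knowing $v^*$, we can compute $\Sigma$ and generate data with $Z_1+\epsilon'$ in place of $\tilde Y$. Conditioning on $(Z,W)$ shows that the Kullback--Leibler divergence from the true model is at most $2\nu^2s$ per observation. For $n\le\nu^{-2+\eta}$, Pinsker's inequality bounds the total variation distance by $(\nu^\eta s)^{1/2}=o(1)$. The rounded data can be generated in polynomial time with negligible further error. So on simulated data the screening algorithm retains the support of $v^*$ with probability at least $0.8$.

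Say that a prefix \emph{survives} a run if its whole path is retained, and treat an output of more than $p/4$ predictors as empty. Since $p/4\le6gJ$, at most $J/3$ prefixes survive each run. Make $g$ independent runs and keep the prefixes that survive at least two thirds of them. At most $J/2$ are kept, and by Hoeffding's inequality the correct one is lost with probability exponentially small in $g$.

Pad the kept list to exactly $J/2$ of the old prefixes, and extend each by both values of the next input. This self-reduction is of the kind used by Selman (1979). After at most $g$ stages the list consists of complete inputs, which can be checked directly. Hence $\mathrm{NP}=\mathrm{RP}$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} 1.

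Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.

B\"uhlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika} 97.

B\"uhlmann, P., R\"utimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference} 143.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

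Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chaudhuri, S., Drton, M. and Richardson, T. S. (2007). Estimation of a covariance matrix with zeros. \emph{Biometrika} 94.

Cho, H. and Fryzlewicz, P. (2012). High dimensional variable selection via tilting. \emph{J. R. Stat. Soc. B} 74.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2018). Covariance-insured screening. arXiv:1805.06595.

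Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. \emph{COLT}.

Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. \emph{FOCS}.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. \emph{NeurIPS}.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

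Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.

Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Math. Systems Theory} 13.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

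Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. B} 79.
\par}

\end{document}
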